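# A Sharp Limit on A Priori Conditions for Speed Constraint Activation in Energy-Optimal Control of Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected and automated vehicle that must reach a merging zone at a prescribed time with minimum squared acceleration can tell from a few inequalities which speed limits will become active. In this paper, we determine how far this property extends when the road consists of several segments, each with its own positive minimum and maximum speed. Let $\rho$ be the largest of the initial speed and the minimum speed limits, divided by the smallest minimum speed limit. If $\rho\le 2(\sqrt3-1)\approx1.464$, the optimal trajectory is unique and each speed limit is governed by a single threshold on the merging time. The trajectory and the thresholds can then be approximated in time polynomial in the input size and the number of accuracy bits. The constant cannot be increased. Under any larger bound on $\rho$, there are roads with $3n$ segments on which the merging times that activate one limit form at least $2^{n-2}$ connected components, and identifying the active limits is weakly NP-hard.

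## 1 Introduction

### 1.1 Motivation

In hierarchical coordination of connected and automated vehicles (CAVs), an upper level assigns each vehicle a merging time, and a lower level finds the least costly way to meet it. The lower level is easy to implement if the active constraints can be read off from the boundary data. Real approaches to a conflict area include curves, speed reduction zones and crossings that must be cleared quickly, so the admissible speeds vary along the road. We ask whether a priori activation conditions survive this variation.

### 1.2 Literature Review

Mahbub and Malikopoulos (2021) studied a double integrator with fixed terminal time $t^m$, free terminal speed, and constant bounds on speed and acceleration. On a road of length $L$ with initial speed $v^0$, they showed that the unconstrained solution reaches $v_{\max}$ if $t^m\le 3L/(v^0+2v_{\max})$, and reaches $v_{\min}$ if $t^m\ge3L/(v^0+2v_{\min})$. They also described how one active constraint triggers another, and gave the junction points explicitly. Related analytical solutions appear in Meng and Cassandras (2022). Tzortzoglou et al. (2026) completed the classification of profiles and simplified the formulas. They treat the accelerating case and obtain the decelerating case by symmetry.

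Position-dependent limits are standard in speed planning along a fixed path. There, squared speed as a function of position gives convex formulations; see Verscheure et al. (2009) and Lipp and Boyd (2014). Consolini et al. (2018) exploited the lattice structure of admissible profiles, and Consolini and Locatelli (2024) studied hidden convexity under jerk constraints. In these variables a deadline is a convex constraint, but a prescribed late arrival is not.

### 1.3 Objectives and Contributions of the Paper

We keep the dynamics, cost and boundary conditions of Mahbub and Malikopoulos (2021), and let the speed limits be positive and piecewise constant in position. With $\rho$ as in the abstract and

$$\rho^*=2(\sqrt3-1),$$

the contributions are:

1. For $\rho\le\rho^*$, one threshold per speed limit suffices (Theorem 1), and the thresholds and solution can be approximated in polynomial time (Theorem 3). This holds for any number of segments, any maximum speeds and any acceleration bounds.
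2. Under any larger bound on $\rho$, exponentially many thresholds can be necessary (Theorem 2), and both solving the problem to high accuracy and identifying its active limits are NP-hard for binary-encoded data (Theorem 4).

### 1.4 Comparison With Related Work

The classifications above concern a single segment, where the problem is convex in the time domain and no restriction on $\rho$ is needed. The spatial convex formulations allow many segments, but do not cover a vehicle that must absorb a delay. To our knowledge, neither the constant $\rho^*$ nor the lower bounds have been reported for this problem.

Several tools are borrowed. The ordering of minimizers follows Topkis (1978). The uniqueness proof adapts the time-map method for boundary value problems (see Schaaf, 1990) to state constraints and saturation. Encoding a subset-sum problem in separable nonconvex costs is a familiar idea; see Sahni (1974).

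### 1.5 Organization of the Paper

Section 2 states the problem. Section 3 proves the activation conditions and their sharpness, and Section 4 treats computation. Section 5 gives an example, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Modeling Framework

One CAV enters the control zone $[0,L]$ at time $0$ with speed $v^0$ and obeys

$$\dot p=v,\qquad \dot v=u,\qquad u_{\min}\le u\le u_{\max},\tag{1}$$

where $u_{\min}<0<u_{\max}$. Points $0=x_0<\dots<x_K=L$ divide the zone into closed segments $Z_k=[x_{k-1},x_k]$, and we require

$$\ell_k\le v\le h_k\quad\text{whenever }p\in Z_k.\tag{2}$$

We call $\ell_k$ the *floor* and $h_k$ the *ceiling* of $Z_k$. A limit is *active* if the speed equals it somewhere in its segment. As in Mahbub and Malikopoulos (2021), collision avoidance is left to the upper level.

**Assumption 1.** All floors are positive.

**Assumption 2.** Some trajectory crosses the zone while satisfying (1) and (2).

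The first assumption makes position a valid independent variable, and the second excludes empty problems. The *spread* of the road is

$$\rho=\frac{\max\{v^0,\ell_1,\dots,\ell_K\}}{\min\{\ell_1,\dots,\ell_K\}}.$$

### 2.2 Low-level Optimal Control Problem

We describe a trajectory by its *profile* $v(x)$, $x\in[0,L]$. Then $z=v^2/2$ is Lipschitz and $dz/dx=u$. A profile is *admissible* if $v(0)=v^0$ and (1), (2) hold. Its cost and travel time are

$$J(v)=\int\frac{u^2}{2}\,dt=\int_0^L\frac{u^2}{2v}\,dx,\qquad T(v)=\int_0^L\frac{dx}{v}.$$

For a merging time $t^m$, the problem is

$$E(t^m)=\min\{J(v): v\text{ admissible},\ T(v)=t^m\}.\tag{3}$$

The admissible functions $z$ form a convex set that is compact in the uniform norm. On it, $T$ is continuous. The cost $J$ is lower semicontinuous, because uniform convergence implies weak convergence of the bounded derivatives. Hence the feasible merging times form an interval $[T_{\min},T_{\max}]$, on which (3) has a solution. Also,

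$$0\le J\le\bar J:=L\max(u_{\min}^2,u_{\max}^2)/\min_k\ell_k.$$

For $\sigma\in\mathbb R$, let

$$F_\sigma(v)=J(v)-\sigma T(v),$$

and let $\Lambda(\sigma)$ be its minimum over admissible profiles. Positive $\sigma$ rewards delay.

## 3 Analysis of the Constrained Optimal Control Problem

### 3.1 Arcs and Junction Points

**Lemma 1.** (i) For $\sigma<\sigma'$ and admissible $v,w$,

$$(\sigma'-\sigma)\int_0^L\Big(\frac1v-\frac1w\Big)_+dx\le[F_\sigma(v)-\Lambda(\sigma)]+[F_{\sigma'}(w)-\Lambda(\sigma')].\tag{4}$$

In particular, $w\le v$ if both are minimizers.

(ii) For $\sigma\le0$, the minimizer of $F_\sigma$ is unique.

*Proof.* The profiles $\max(v,w)$ and $\min(v,w)$ are admissible, and have the same total cost and total time as $v$ and $w$. Thus $F_\sigma(\max(v,w))+F_{\sigma'}(\min(v,w))$ equals $F_\sigma(v)+F_{\sigma'}(w)$ minus the left side of (4). This proves (i).

The function $u^2z^{-1/2}$ is convex, and its Hessian is positive definite for $u\ne0$, with determinant $u^2z^{-3}/2$. Since $z(0)$ is fixed, $J$ is strictly convex in $z$. The time $T$ is convex in $z$, which proves (ii). ∎

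A *free arc* is a maximal open interval on which no speed limit is active. The control may saturate on it. An *anchor* is $0$, $L$, or a segment boundary at which a speed limit is active. Along a profile, define

$$R=\frac{u^2/2+\sigma}{v}.$$

**Lemma 2.** Let $v$ minimize $F_\sigma$, with $\sigma\neq0$.

(i) Apart from finitely many points, the road consists of finitely many free arcs and plateaus. On a plateau, $v$ equals a floor if $\sigma>0$ and a ceiling if $\sigma<0$.

(ii) On a free arc, $u$ is an affine function of time clipped to $[u_{\min},u_{\max}]$. On its unsaturated part, $R$ is constant and equals $du/dt$.

(iii) The control can jump downward only at a segment boundary where a floor is active, and upward only at one where a ceiling is active. Moreover, $u(L^-)=0$.

(iv) Between consecutive anchors, $u$ consists of at most five pieces that are affine in time.

*Proof.* See Appendix A. ∎

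### 3.2 Conditions of Constraint Activation

For $\sigma>0$ and $U>0$, let

$$S(r)=\min\{U,\sqrt{2\sigma(r-1)}\},\qquad D(A,m)=\int_m^A\frac{v\,dv}{S(v/m)}.$$

Thus $D(A,m)$ is the distance that a free arc covers between speed $A$ and a stationary minimum at speed $m$. We write $S_-,D_-$ when $U=-u_{\min}$, and $S_+,D_+$ when $U=u_{\max}$. The next result is the source of the constant $\rho^*$.

**Lemma 3.** $D(A,m)$ is strictly decreasing in $m$ on $[A/\rho^*,A]$.

*Proof.* Write $D=m^2\Phi(r)$, where $r=A/m$ and $\Phi(r)=\int_1^r s\,ds/S(s)$. Then

$$\partial_mD=\frac{m}{S(r)}\big(2\Phi(r)S(r)-r^2\big).$$

Since $S(s)/\sqrt{s-1}$ is nonincreasing,

$$2\Phi(r)S(r)-r^2\le2\sqrt{r-1}\int_1^r\frac{s\,ds}{\sqrt{s-1}}-r^2=\frac{r^2+4r-8}{3}.$$

The last expression is negative for $1<r<\rho^*$. ∎

**Lemma 4.** If $\rho\le\rho^*$, then $F_\sigma$ has a unique minimizer $v_\sigma$ for every $\sigma$.

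*Proof.* By Lemma 1, we may take $\sigma>0$. Let $V=\max\{v^0,\ell_1,\dots,\ell_K\}$. If an admissible profile exceeds $V$, truncating it at $V$ preserves admissibility and lowers $F_\sigma$. Hence every minimizer takes values in $[V/\rho^*,V]$.

Suppose that $v_1,v_2$ are minimizers with $v_1<v_2$ on a maximal interval $(\alpha,\beta)$. They have a common value $A$ at $\alpha$. Either they have a common value $B$ at $\beta$, or $\beta=L$ and $v_1(L)<v_2(L)$. Let $v_j$ attain its minimum $m_j$ over $[\alpha,\beta]$ at $y_j$. Clearly $m_1\le m_2$.

On $(\alpha,\beta)$, the profile $v_2$ meets no floor. By Lemma 2, $u_2$ is nondecreasing there and vanishes at most once. Move from any unsaturated point toward $y_2$. The control stays unsaturated, and $R_2$ is constant on arcs and does not increase at junctions. Its limit at $y_2$ is at least $\sigma/m_2$. Thus $R_2\ge\sigma/m_2$ at all unsaturated points, which gives

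$$-u_2\ge S_-(v_2/m_2)\ \text{ on }(\alpha,y_2),\qquad u_2\ge S_+(v_2/m_2)\ \text{ on }(y_2,\beta).\tag{5}$$

On $(\alpha,\beta)$, the profile $v_1$ meets no ceiling, so $u_1$ has no upward jumps. On an interval where $u_1<0$, the function $R_1$ is nondecreasing: it is constant on unsaturated arcs, and it increases on saturated arcs and at jumps. A maximal such interval either extends to $\beta$, or ends with $u_1\to0$, in which case $R_1\le\sigma/m_1$ throughout it. The same argument applies backward to intervals where $u_1>0$.

*Case 1: $m_1<m_2$.* The profiles differ at $y_1$, so $y_1$ is an interior point or the free end $L$. By Lemma 2(iii), the one-sided limits of $u_1$ at $y_1$ vanish. Hence

$$-u_1\le S_-(v_1/m_1)\ \text{ on }(\alpha,y_1),\qquad u_1\le S_+(v_1/m_1)\ \text{ on }(y_1,\beta).\tag{6}$$

If the profiles meet at $\beta$, we integrate (5) and (6) using $u=v\,dv/dx$ to obtain

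$$D_-(A,m_1)+D_+(B,m_1)\le\beta-\alpha\le D_-(A,m_2)+D_+(B,m_2).$$

This contradicts Lemma 3. If they do not meet at $\beta=L$, then $u_2(L^-)=0$ gives $y_2=L$. We obtain $D_-(A,m_1)\le L-\alpha\le D_-(A,m_2)$, again a contradiction.

*Case 2: $m_1=m_2=m$.* The profiles now agree at $y_2$, so it is an endpoint. They also meet at $\beta$, since otherwise $y_2=L$ as above. We treat $y_2=\beta$. The case $y_2=\alpha$ follows by reversing the direction and exchanging $S_-$ and $S_+$.

Here $v_2$ is strictly decreasing, so $A>m$. Since $m\le v_1<v_2$ before $\beta$, we have $u_2(\beta^-)\le u_1(\beta^-)\le0$. Put $q=R_2(\beta^-)$. Then $q\ge\sigma/m$ and $q\ge R_1(\beta^-)$. By the monotonicity properties above, $R_2\ge q$ at unsaturated points, and $R_1\le q$ wherever $u_1<0$. With $m_0=\sigma/q\le m$, this gives

$$-u_1\le S_-(v_1/m_0),\qquad -u_2\ge S_-(v_2/m_0).$$

For $x$ slightly larger than $\alpha$, integration yields

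$$D_-(v_1(x),m_0)\ge D_-(A,m_0)-(x-\alpha)\ge D_-(v_2(x),m_0).$$

Hence $v_1(x)\ge v_2(x)$, a contradiction. ∎

**Theorem 1.** Let $\rho\le\rho^*$. For every feasible $t^m$, problem (3) has a unique optimal profile, and this profile is pointwise nonincreasing in $t^m$. Consequently, there are thresholds $\alpha_k,\beta_k\in[T_{\min},T_{\max}]$ such that:

(i) the ceiling $h_k$ is active for $t^m<\alpha_k$ and inactive for $t^m>\alpha_k$;

(ii) the floor $\ell_k$ is inactive for $t^m<\beta_k$ and active for $t^m>\beta_k$.

*Proof.* Compactness, lower semicontinuity and Lemma 4 make $\sigma\mapsto v_\sigma$ continuous in the uniform norm. Comparison with the slowest and fastest profiles gives, for $\sigma>0$,

$$T(v_\sigma)\ge T_{\max}-\bar J/\sigma,\qquad T(v_{-\sigma})\le T_{\min}+\bar J/\sigma.\tag{7}$$

Thus every $t^m\in(T_{\min},T_{\max})$ equals $T(v_\sigma)$ for some $\sigma$. Any solution of (3) then minimizes $F_\sigma$, so it equals $v_\sigma$. Lemma 1(i) orders these solutions.

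A profile with time $T_{\min}$ lies above every admissible profile, since otherwise their maximum would be faster. Likewise, a profile with time $T_{\max}$ lies below all others. This settles the endpoints. Statements (i) and (ii) follow from the ordering. ∎

**Remark 1.** Let $T_0$ be the travel time of the minimizer of $J$. For $t^m\le T_0$, the proof uses only $\sigma\le0$, so the conclusions hold on that range for every $\rho$. The spread matters only when the vehicle must absorb a delay.

### 3.3 Interdependence of Constraint Activation Cases

We now show that $\rho^*$ cannot be increased. We first construct a segment with two equally good ways to trade cost for time. In Lemmas 5 and 6, the functionals refer to a road of unit length, and no ceilings or control bounds are imposed.

**Lemma 5.** Let $m\in(0,1/\rho^*)$ be rational. There are algebraic numbers $\sigma>0$, $\theta_-<\theta_+$ and $\Lambda_w$, and a constant $c>0$, such that every profile $v\ge m$ with $v(0),v(1)\ge1$ satisfies

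$$F_\sigma(v)\ge\Lambda_w+c\min_\pm\,(T(v)-\theta_\pm)^2.$$

Exactly two profiles attain $\Lambda_w$. Both begin and end at speed $1$ and never exceed it. The *shallow* profile takes time $\theta_-$ and stays above $m$. The *deep* profile takes time $\theta_+$ and reaches $m$.

*Proof.* For $\theta\in[1,1/m)$, let $e(\theta)$ be the least cost of a crossing with duration $\theta$, both end speeds $1$, and $v\ge m$. This problem is strictly convex in the time domain. Without the floor, its solution is

$$v(t)=1-6(\theta-1)\,t(\theta-t)/\theta^3.\tag{8}$$

This parabola respects the floor exactly when $\theta\le\theta_c:=3/(1+2m)$. For $\theta\ge\theta_c$, the solution is

$$v(t)=m+(1-m)\Big[\Big(1-\frac t\tau\Big)_+^2+\Big(1-\frac{\theta-t}\tau\Big)_+^2\Big],\qquad\tau=\frac{3(1-m\theta)}{2(1-m)}.$$

To verify this, let $v+f$ be a competitor. Then $f$ vanishes at both ends, has integral zero, and is nonnegative on the plateau. Off the plateau, $\ddot v$ is a constant $\kappa>0$. Hence $\int\dot v\dot f\,dt=\kappa\int_\tau^{\theta-\tau}f\,dt\ge0$, which proves optimality. Therefore

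$$e(\theta)=\begin{cases}6(\theta-1)^2/\theta^3,&\theta\le\theta_c,\\[2pt] \dfrac{8(1-m)^3}{9(1-m\theta)},&\theta\ge\theta_c.\end{cases}\tag{9}$$

This function is $C^1$, with $e'(1)=0$ and $e'(\theta_c)=\frac89m(1-m)(1+2m)^2>0$. On the first branch,

$$e''(\theta)=12(\theta^2-6\theta+6)/\theta^5.$$

Put $\theta_i=3-\sqrt3$. The hypothesis $m<1/\rho^*$ is equivalent to $\theta_i<\theta_c$. Thus $e''$ is positive on $[1,\theta_i)$, negative on $(\theta_i,\theta_c)$, and positive on $(\theta_c,1/m)$. Also, $e\to\infty$ as $\theta\to1/m$.

Compare the minima of $e(\theta)-\sigma\theta$ over $[1,\theta_i]$ and over $[\theta_c,1/m)$. The first is strictly smaller at $\sigma=e'(\theta_c)$, and strictly larger at $\sigma=e'(\theta_i)$. They therefore have a common value $\Lambda_w$ at some intermediate $\sigma$. The minimizers satisfy $1<\theta_-<\theta_i$ and $\theta_+>\theta_c$, and concavity excludes any others. These numbers are algebraic, since they are uniquely determined by semialgebraic conditions with rational coefficients. As $e''(\theta_\pm)>0$, there is $c>0$ with

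$$e(\theta)-\sigma\theta\ge\Lambda_w+c\min_\pm(\theta-\theta_\pm)^2\quad\text{on }[1,1/m).$$

For a general $v$, put $\tilde v=\min(v,1)$ and $d=T(\tilde v)-T(v)\in[0,1/m]$. Then $F_\sigma(v)\ge F_\sigma(\tilde v)+\sigma d$. The preceding bound applies to $\tilde v$, and $d\ge md^2$. This proves the inequality with a smaller $c$. The value $\Lambda_w$ requires $d=0$ and one of the two solutions just found. ∎

The next result lets us join copies of this segment at different speeds. Its minimizer is the state-constrained profile of Mahbub and Malikopoulos (2021, Case 4).

**Lemma 6.** Let $\sigma>0$ and $1\le b\le a\le2$, and suppose that $\tau:=\sqrt{2b(a-b)/\sigma}\le1/a$. Among profiles $v\ge b$ with $v(0)\ge a$, the unique minimizer of $F_\sigma$ is given in time by

$$v^*(t)=b+\frac{\sigma}{2b}(\tau-t)_+^2.$$

Moreover, $F_\sigma(v)\ge F_\sigma(v^*)+c\,(T(v)-T(v^*))^2$, where $c>0$ depends only on $\sigma$.

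*Proof.* By truncation, as in Lemma 5, we may assume $v\le a$. The duration then satisfies $\theta\ge1/a\ge\tau$. With $w=v-b$, we have $b\theta+\int_0^\theta w\,dt=1$, so

$$F_\sigma(v)=\int_0^\theta\Big(\frac{\dot w^2}2+\frac\sigma bw\Big)dt-\frac\sigma b.$$

Put $f(t)=v(t)-v^*(t)$ and $I=\int_\tau^\theta w\,dt\in[0,1]$. Since $f(0)=0$, integration by parts gives

$$F_\sigma(v)-F_\sigma(v^*)=\tfrac12\|\dot f\|_2^2+\frac\sigma bI.$$

Finally, $b\,|\theta-T(v^*)|=|\int_0^\theta f\,dt|\le\|\dot f\|_2+I$. Both claims follow. ∎

Fix $\bar\rho>\rho^*$. Choose a rational $m\in(1/\bar\rho,1/\rho^*)$, take $\sigma$ from Lemma 5, and choose a rational $\eta$ with

$$0<\eta\le\min\{1/2,\ \sigma/16,\ m\bar\rho-1\}.$$

Given $1+\eta\ge a_1\ge\dots\ge a_n\ge1$, we build a road with $v^0=a_1$ and common ceiling $3$. For each $k=1,\dots,n$ in turn, it has three segments:

| Segment | Length | Floor |
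|---|---|---|
| Ramp $k$ | $1$ | $a_k$ |
| Well $k$ | $a_k^2$ | $ma_k$ |
| Gate $k$ | $1$ | $a_k$ |

Its spread is at most $(1+\eta)/m\le\bar\rho$.

Multiplying all lengths by $\lambda$ multiplies times by $\lambda$ and divides accelerations and costs by $\lambda$. Up to a fixed rescaling, we may therefore assume that the control bounds hold strictly for the minimizers in Lemmas 5 and 6, and for (8) at $\theta=\theta_+$.

Lemma 6 applies to each ramp with $(a,b)=(a_{k-1},a_k)$, where $a_0=a_1$, and to each gate with $a=b=a_k$. Lemma 5 applies to each well, because scaling speeds by $a_k$ and lengths by $a_k^2$ preserves $u$ and multiplies both $J$ and $T$ by $a_k$.

The minimizers on the separate segments join continuously. Hence $F_\sigma$ has exactly $2^n$ minimizers $v_P$, indexed by the set $P\subseteq\{1,\dots,n\}$ of wells crossed with the deep profile. Their travel times are

$$T_P=T_\varnothing+\Delta\sum_{k\in P}a_k,\qquad\Delta=\theta_+-\theta_-.\tag{10}$$

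In particular, $v_P$ solves (3) at $t^m=T_P$, and every solution at that time is of the form $v_{P'}$ with $T_{P'}=T_P$.

For any admissible $v$, let $P(v)$ be the set of wells whose crossing time is closer to $a_k\theta_+$ than to $a_k\theta_-$. Summing the two lemmas and applying the Cauchy–Schwarz inequality gives

$$F_\sigma(v)\ge\Lambda(\sigma)+\frac cn\big(T(v)-T_{P(v)}\big)^2,\tag{11}$$

where $c>0$ depends only on $m$.

**Theorem 2.** Fix $\bar\rho>\rho^*$ and the control bounds. For every $n\ge2$, there is a road with $3n$ segments, a common ceiling, spread at most $\bar\rho$, and rational lengths and speeds of $O(n)$ bits each, with the following property. Along an increasing sequence of $2^{n-1}$ merging times, the optimal profile is unique and one fixed floor is alternately active and inactive.

Consequently, the merging times at which this floor is active in an optimal profile form at least $2^{n-2}$ connected components. Any description of this set by signs of polynomials in $t^m$ has total degree at least $2^{n-2}$.

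*Proof.* Take $a_k=1+\eta2^{-k}$. All subset sums are distinct, so $v_P$ is the only solution at $T_P$.

The sums of two distinct subsets of $\{1,\dots,n-2\}$ differ by at least $\eta2^{2-n}$, whereas $a_{n-1}-a_n=\eta2^{-n}$. Hence the $2^{n-2}$ intervals

$$[T_{P\cup\{n\}},\,T_{P\cup\{n-1\}}],\qquad P\subseteq\{1,\dots,n-2\},$$

are disjoint. The floor of well $n$ is active at each left endpoint and inactive at each right endpoint. In a description by polynomial signs, every such interval must contain a root of a nonzero polynomial. ∎

## 4 Solution of the Constrained Optimal Control Problem

In this section, all data are rational and encoded in binary, and $t^m$ is feasible. An *$\varepsilon$-solution* is an admissible profile $v$ with

$$|T(v)-t^m|\le\varepsilon,\qquad J(v)\le E(t^m)+\varepsilon,$$

reported together with its cost to within $\varepsilon$.

**Theorem 3.** If $\rho\le\rho^*$, an $\varepsilon$-solution whose control has at most $5K$ affine pieces can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. The thresholds of Theorem 1 can be computed to within $\varepsilon$ in such time as well.

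*Proof.* See Appendix B. ∎

**Theorem 4.** Fix $\bar\rho>\rho^*$ and rational control bounds. On roads with a common ceiling and spread at most $\bar\rho$, the following tasks are NP-hard:

(i) computing an $\varepsilon$-solution, with $\varepsilon$ given in binary;

(ii) listing the active floors of an optimal profile.

*Proof.* Let $n$ be even, and let $w_1\ge\dots\ge w_n$ be positive integers with sum $W$. Call $P$ *balanced* if $|P|=n/2$ and $\sum_{k\in P}w_k=W/2$. Deciding whether a balanced set exists is NP-complete; see Garey and Johnson (1979, problem SP12).

Use the road of Section 3.3 with $a_k=1+\eta w_k/W$, and put

$$T^*=T_\varnothing+\Delta(n+\eta)/2,\qquad g=\Delta\eta/(2W).$$

By (10), $T_P=T^*$ if $P$ is balanced, and $|T_P-T^*|\ge g$ otherwise.

Let $\delta=c'/(nW^2)$, where $c'>0$ is a sufficiently small rational constant. Choose a rational $t^m$ within $\delta$ of $T^*$. This takes polynomial time, because $T^*$, like $\Lambda(\sigma)$, is a sum of $O(n)$ explicit algebraic numbers of bounded degree. The time $t^m$ is feasible, since it lies between $T_\varnothing$ and $T_{\{1,\dots,n\}}$.

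If $P$ is balanced, we can meet $t^m$ by changing the duration of the first well in $v_P$ by at most $\delta$. Since $e$ is $C^1$,

$$E(t^m)\le\Lambda(\sigma)+\sigma T^*+O(\delta).\tag{12}$$

If no set is balanced, (11) shows that every admissible $v$ with $|T(v)-t^m|\le\delta$ satisfies

$$J(v)\ge\Lambda(\sigma)+\sigma T^*-2\sigma\delta+\frac cn(g-2\delta)^2.$$

For small $c'$, the reported cost of a $\delta$-solution distinguishes the two cases. This proves (i).

For (ii), suppose that a balanced set exists and that $v$ is optimal. By (11) and (12), $P(v)$ is balanced. We claim that $P(v)$ is exactly the set of wells with active floors.

In each well, $F_\sigma$ exceeds its minimum by $O(\delta)$. Rescale the well to unit length. By compactness, lower semicontinuity and Lemma 5, the profile is uniformly as close as we wish to the deep minimizer if $k\in P(v)$, and to the shallow one otherwise. This requires only that $\delta$ be below a constant independent of the instance.

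Near the shallow profile, the floor is inactive. Suppose that it is inactive near the deep profile. Among speed functions of time with the same duration, distance and end speeds, the cost is uniquely minimized by a parabola. This parabola is close to (8) at $\theta_+$. It therefore respects the ceiling and control bounds but falls below the floor, so it differs from $v$. A small step from $v$ toward it remains admissible and lowers the cost, a contradiction.

The claim follows. Hence a balanced set exists if and only if the wells with active floors form one. ∎

**Remark 2.** The hardness is weak, since the reduction uses large integers. We do not claim hardness at a fixed accuracy. If the equality in (3) is replaced by the deadline $T(v)\le t^m$, the problem is convex in $z$ for every spread.

## 5 Numerical Results

The failure of a single threshold is visible at ordinary speeds. The following values come directly from (9) and (10).

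Consider a well of length $245$ m with floor $9.8$ m/s and end speeds $17$ m/s. The shallow profile takes $17.5$ s, slows to $12.5$ m/s, and has cost $108/35$. The deep profile takes $20.2$ s, spends $0.6$ s on the floor, and has cost $1728/245$. At both durations the derivative of the cost is $\sigma=72/49$, and both profiles give $F_\sigma=-792/35$. They are therefore the two minimizers of Lemma 5.

Join three copies with scale factors $1.2$, $1.1$ and $1$, using ramps and gates of length $150$ m. Take $v^0=20.4$ m/s, a ceiling of $25$ m/s, and $|u|\le2$ m/s². On the ramps, $\tau<6.6$ s, which is less than $150/20.4$ s, so Lemma 6 applies after a change of units. All accelerations stay below $1.5$ m/s² in magnitude.

| $t^m-T_\varnothing$ (s) | 0 | 2.70 | 2.97 | 3.24 | 5.67 | 5.94 | 6.21 | 8.91 |
|---|---|---|---|---|---|---|---|---|
| Wells with active floor | none | 3 | 2 | 1 | 2, 3 | 1, 3 | 1, 2 | 1, 2, 3 |

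The floor of the third well changes status at least five times as the assigned delay grows to nine seconds.

## 6 Concluding Remarks

With position-dependent speed limits, one activation threshold per limit suffices for every road of spread at most $2(\sqrt3-1)$. Under any larger bound, the number of thresholds can be exponential, and no polynomial-time procedure identifies the active limits unless P = NP. The obstruction arises only for delayed arrivals, so the symmetry between acceleration and deceleration on a single segment does not carry over.

The lower bounds are worst-case statements, and particular roads with large spread may still admit simple conditions. The threshold result concerns speed limits and not the saturation of the control. We have not treated coupling through rear-end constraints.

## Appendix

### A Proof of Lemma 2

*(i)* Let $\sigma>0$. Suppose that $x'<x<x''$ lie in one segment and $v(x)>c:=\max\{v(x'),v(x'')\}$. Replacing $v$ by $\min(v,c)$ on $[x',x'']$ lowers $F_\sigma$. Thus the sublevel sets of $v$ in each segment are intervals.

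The profile cannot be constant on an interval at a level above the floor. Indeed, subtracting a smooth bump of height $\epsilon$ from $z$ adds $O(\epsilon^2)$ to $J$ and a positive amount of order $\epsilon$ to $T$.

If $\ell_k<h_k$, an interior contact with the ceiling would force $v=h_k$ on one side of the contact, which is impossible. The contact set with the floor is empty, a point or an interval. If $\ell_k=h_k$, the segment is a plateau. This proves (i) for $\sigma>0$. For $\sigma<0$, exchange lowering with raising and floors with ceilings.

*(ii)* On a compact part of a free arc, the trajectory minimizes $\int(u^2/2-\sigma)\,dt$ with fixed end states and free duration, within an open subset of the state space. The maximum principle (Pontryagin et al., 1962) gives $\lambda_0\in\{0,1\}$ and an affine function $\psi(t)$, not both zero, such that $u$ maximizes $\psi u-\lambda_0u^2/2$ and

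$$\dot\psi\,v=\psi u-\lambda_0(u^2/2-\sigma).$$

If $\lambda_0=0$, a zero of $\psi$ would force $\psi\equiv0$. Hence $u$ is constant at one of its bounds. If $\lambda_0=1$, then $u$ is the clipped value of $\psi$, and $\dot\psi=R$ wherever $u$ is unsaturated. An unsaturated piece determines $\psi$, so the description extends to the whole arc.

*(iii)* By (i) and (ii), $u$ has one-sided limits $u_\pm$ at every interior point $x$. Suppose that they differ, and replace $z$ on $[x-\epsilon,x+\epsilon]$ by its chord. The control bounds are preserved, and $F_\sigma$ changes by

$$-\epsilon\,\frac{(u_+-u_-)^2}{4v(x)}+o(\epsilon).$$

The chord must therefore be inadmissible for all small $\epsilon$. Inside a segment it is admissible, so $x$ is a segment boundary. At a downward jump the chord lies below $z$, so a floor must be active. At an upward jump it lies above $z$, so a ceiling must be active.

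Holding the speed constant on $[L-\epsilon,L]$ is admissible and changes $F_\sigma$ by $-\epsilon u(L^-)^2/(2v(L))+o(\epsilon)$. Hence $u(L^-)=0$.

*(iv)* Between consecutive anchors, $u$ is continuous and vanishes wherever a speed limit is active. Each component of $\{u\ne0\}$ therefore lies in a free arc. Since $u$ is monotone there, it cannot vanish at both ends of the component. Thus the zero set of $u$ is connected. If it is empty, there are at most three affine pieces. Otherwise, there are at most two on each side of it and one on it. ∎

### B Proof of Theorem 3

We use two results from Basu et al. (2006).

**(F1)** For first-order formulas over the reals with rational coefficients, bounded degrees and a bounded number of variables, quantifiers can be eliminated in polynomial time. An algebraic point of the set so defined, if one exists, can also be found in polynomial time.

**(F2)** Distinct roots of a nonzero integer polynomial of degree $d$ with $b$-bit coefficients are at least $2^{-\mathrm{poly}(d,b)}$ apart. A bound of the same form separates its nonzero roots from zero.

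*Step 1: minimizing $F_\sigma$.* Form an acyclic graph. Its nodes are the initial state, the terminal position $L$ with free speed, and the pairs $(x_k,s)$, where $0<k<K$ and $s$ is a limit of an adjacent segment. A *link* between two nodes is a trajectory that joins them, satisfies (1) and (2), and has at most five affine control pieces.

Parameterize a link by the durations and end values of these pieces. The links between two nodes then form a compact subset of $\mathbb R^{15}$, defined by a formula as in (F1). For rational $\sigma$, a link minimizing $F_\sigma$ can therefore be computed in polynomial time.

Every path of links from the initial to the terminal node is an admissible profile with at most $5K$ pieces. By Lemma 2(iv), the shortest path has value $\Lambda(\sigma)$. This also holds at $\sigma=0$ by continuity. After rounding the link costs, we obtain a profile with $F_\sigma(v)\le\Lambda(\sigma)+\xi$, in time polynomial in the input size and $\log(1/\xi)$.

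*Step 2: a modulus of continuity.* Let $\theta_k(\sigma)$ be the time that $v_\sigma$ spends in $Z_k$. It is continuous and nondecreasing. For each pair of nodes enclosing $Z_k$, apply (F1) to the set

$$\{(\sigma,\theta):\text{some link minimizing }F_\sigma\text{ spends time }\theta\text{ in }Z_k\}.$$

Let $\Pi(\sigma,\theta)$ be the product of all nonzero polynomials in the resulting descriptions. Its degree and coefficient length are polynomially bounded.

For $\sigma\ne0$, consider the pair of nodes used by $v_\sigma$. By Lemma 4, the fiber of this set over $\sigma$ is the single point $\theta_k(\sigma)$. That point is not interior to the set, so $\Pi(\sigma,\theta_k(\sigma))=0$. The identity extends to $\sigma=0$ by continuity.

Suppose that $\theta_k$ increases by at least $\delta/K$ on an interval. Its range there contains $\deg\Pi+2$ rationals whose length is polynomial in the input size and $\log(1/\delta)$. For at least two of them, $\theta'$ and $\theta''$, the polynomial $\Pi(\cdot,\theta)$ is nonzero. These two values are attained at distinct roots of $\Pi(\cdot,\theta')\Pi(\cdot,\theta'')$, so (F2) bounds the length of the interval from below. Thus we can choose a rational $\gamma\in(0,1]$, of length polynomial in the input size and $\log(1/\delta)$, such that

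$$T(v_{\sigma+\gamma})-T(v_{\sigma-\gamma})\le\delta\quad\text{for all }\sigma.\tag{13}$$

Run Step 1 with $\xi=\gamma\delta$. Applying (4) to the pairs $(v,v_{\sigma+\gamma})$ and $(v_{\sigma-\gamma},v)$, and using (13), we obtain

$$\int_0^L|1/v-1/v_\sigma|\,dx\le3\delta.\tag{14}$$

*Step 3: meeting the merging time.* Put $\Sigma=2\bar J/\varepsilon$ and $\delta=\varepsilon/(16(\Sigma+1))$. Let $T'$ be the point of $[T(v_{-\Sigma}),T(v_\Sigma)]$ nearest to $t^m$. By (7), $|T'-t^m|\le\varepsilon/2$. Also, $E(T')\le E(t^m)$. When $T'\ne t^m$, this follows from the optimality of $v_{\pm\Sigma}$.

By (14), we can evaluate $T(v_\sigma)$ to within $4\delta$. Bisect $[-\Sigma,\Sigma]$, comparing these values with $t^m$, until the interval has length at most $\gamma$. By (13), this yields $\sigma$ with $|T(v_\sigma)-T'|\le5\delta$. The profile from Step 1 then satisfies

$$|T(v)-T'|\le8\delta,\qquad J(v)\le\Lambda(\sigma)+\delta+\sigma T(v)\le E(T')+(8\Sigma+1)\delta.$$

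It is an $\varepsilon$-solution.

*Step 4: the thresholds.* For rational $\sigma\ne0$, consider the least slack of $v_\sigma$ with respect to a given limit. As in Step 2, it is the only solution of a formula of the kind in (F1). By (F2), it is either zero or at least $2^{-\mathrm{poly}}$.

The functions $1/v$ have the common Lipschitz constant $\max(|u_{\min}|,u_{\max})/\min_k\ell_k^3$. Hence (14), with a sufficiently small $\delta$ of polynomial length, gives enough uniform accuracy to decide exactly whether the limit is active in $v_\sigma$.

The answer is monotone in $\sigma$. Bisection at nonzero points either brackets its change within $\gamma$ or ends at $\pm\Sigma$. By (7) and (13), the corresponding travel time gives the threshold to within $\varepsilon$. ∎
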